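\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\sprm}{\textsf{SmartPriorityMatch}}

\title{Dichotomous Affiliate Stable Matching:\\ A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Dichotomous Affiliate Stable Matching (DASM) Problem, applicants and employers have approval preferences, and each employer also values the placement of its affiliated applicants, with weight $\lambda$. Knittel, Dooley, and Dickerson showed that their algorithm \sprm{} finds a stable many-to-many matching of $n$ applicants and $m$ employers in $O(nm)$ time for every $\lambda\in[0,1]$. Their proof uses an auxiliary algorithm, three propositions, and eight lemmas. We give a self-contained proof of the same theorem, for the algorithm as their main text defines it, with one short lemma and two cases. The idea is that the algorithm's reservations only forbid choices that would cost some employer a top-priority match. An employer can therefore move one of its affiliates to another employer only by losing such a match, and this loss cancels what it gains from the placement.
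\end{abstract}

\section{Introduction}\label{sec:intro}

Participants in a two-sided market often have a stake in matches other than their own. A university that interviews faculty candidates, for example, also wants good interviews for its own graduates. It might even cancel an interview with one of them so that the graduate can interview elsewhere. A clearinghouse for such a market has to anticipate these moves.

The classical theory of Gale and Shapley~\cite{GS} does not cover this behavior, since each agent there judges an outcome by its own partners. Sasaki and Toda~\cite{ST} initiated the study of matching with externalities, and Br\^anzei et al.~\cite{BMRLJ} studied externalities that add up over matches. Dooley and Dickerson~\cite{DD} proposed the affiliate model and showed that, with ranked preferences, a stable matching in their greedy sense need not exist. Knittel, Dooley, and Dickerson~\cite{KDD} combined affiliations with dichotomous preferences~\cite{BM} to obtain the DASM Problem. Their main theorem says that a greedy algorithm, \sprm{}, always solves it when the affiliate weight $\lambda$ lies in $[0,1]$.

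The proof in~\cite{KDD} is the only earlier one we know. It reduces deviations to tuples of six agents and shows by case analysis that an auxiliary algorithm, \textsf{PriorityMatch}, is stable under an extra hypothesis. It then shows that \sprm{} simulates the auxiliary algorithm and satisfies the hypothesis. We replace this chain by one extremal property of the output: it has the largest possible number of top-priority matches, and no matching with that many has a strict superset of its second-priority matches. We apply this property directly to the matching that results from a deviation, so we never need to reconstruct why the algorithm rejected a particular pair.

The model and the algorithm are due to~\cite{KDD}, as are several observations that we prove again. In the numbering of their full version, these are that deviations are local (Proposition~2), that a greedy scan suffices (Proposition~3), that applicants never cheat (Lemma~5), and that reservations are filled and priorities respected (Lemmas~3, 7, and~8). Viewing a reservation as the requirement that a partial assignment extend to one that fills as many reserved places as possible is familiar from reserve systems. See the smart reserves of Pathak et al.~\cite{PSUY} and the later work in~\cite{AB,DIY}. What we add is the use of this view to rule out blocking tuples. No result from these papers is assumed.

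\medskip
\noindent\textbf{Our contributions.}
\begin{itemize}
\item We summarize the output of \sprm{} in a single lemma that involves neither $\lambda$ nor blocking tuples (\S\ref{sec:theory}); and
\item We deduce the main theorem of~\cite{KDD} for many-to-many markets, all $\lambda\in[0,1]$, and all tie-breaking choices, working directly from the definition of a blocking tuple (\S\ref{sec:model}). The entire proof is Appendix~\ref{app:proofs}.
\end{itemize}

\section{Model Definition}\label{sec:model}

We recall the market (\S\ref{sec:market}) and the notion of stability (\S\ref{sec:stability}) from~\cite{KDD}.

\subsection{The DASM Problem}\label{sec:market}

There is a set $A$ of $n$ applicants and a set $E$ of $m$ employers. Each agent $u$ has a nonnegative integer capacity $q(u)$. Applicants of capacity zero can never be matched, and we discard them at the outset. A \emph{matching} is a set $\mu\subseteq A\times E$ of pairs, also called matches or edges, in which each agent $u$ occurs at most $q(u)$ times. An unused unit of capacity is a \emph{free slot}, and an agent with no free slot is \emph{full}.

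Each employer $e$ has a set $\aff(e)\subseteq A$ of \emph{affiliates}, and every applicant belongs to exactly one of these sets. Preferences take values in $\{0,1\}$. The value $\pr_a(e)$ says whether $a$ approves of $e$, and $\pr_e^e(a)$ says whether $e$ approves of $a$. For $a\in\aff(e)$ and $f\in E$, the value $\pr_e^a(f)$ says whether $e$ approves of $a$ being matched with $f$.

\begin{definition}\label{def:val}
For a weight $\lambda\in[0,1]$, the \textbf{valuations} of a matching $\mu$ by an applicant $a$ and an employer $e$ are
\begin{align*}
\val_a(\mu)&=\sum_{f:\,(a,f)\in\mu}\pr_a(f),\\
\val_e(\mu)&=\sum_{b:\,(b,e)\in\mu}\pr_e^e(b)
 +\lambda\sum_{(b,f)\in\mu:\ b\in\aff(e)}\pr_e^b(f).
\end{align*}
An agent \textbf{prefers} one matching to another if its valuation is strictly larger.
\end{definition}

Valuations are additive over pairs. We write $w(a,e)$ for the \emph{worth} of the pair $(a,e)$ to $e$ itself:
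\[
w(a,e)=
\begin{cases}
\pr_e^e(a)+\lambda\,\pr_e^a(e)&\text{if }a\in\aff(e),\\
\pr_e^e(a)&\text{otherwise.}
\end{cases}
\]
A pair $(b,f)$ with $f\neq e$ contributes at most $\lambda$ to $\val_e$ if $b\in\aff(e)$, and nothing otherwise.

\subsection{Blocking Tuples and Stability}\label{sec:stability}

An agent that breaks a match may take into account how others will respond. Below, a \emph{new} match is a pair outside $\mu$.

\begin{definition}\label{def:block}
Suppose that a tuple of agents turns a matching $\mu$ into a matching $\mu'\neq\mu$ in two steps.
\begin{enumerate}
\item At most two of them, the \textbf{cheaters}, each break one of their own matches. Two cheaters must then match with each other. A lone cheater may form one new match.
\item The remaining agents form any number of new matches among themselves, within their capacities.
\end{enumerate}
The tuple is \textbf{blocking} if every cheater prefers $\mu'$ to $\mu$ and, for every new match $x$, every non-cheater in $x$ prefers $\mu'$ to $\mu'\setminus\{x\}$. A matching with no blocking tuple is \textbf{stable}.
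\end{definition}

This is Definition~3 of~\cite{KDD}. That paper also uses a six-agent form of it, which our proof covers as well (Appendix~\ref{app:original}).

\section{Stability in Quadratic Time}\label{sec:theory}

We state the theorem, describe the algorithm, and then give the lemma on which the proof rests.

\begin{theorem}[Knittel, Dooley, and Dickerson]\label{thm:main}
On any DASM instance, \sprm{}, as defined below, runs in $O(nm)$ time. However its ties are broken, its output is stable for every $\lambda\in[0,1]$.
\end{theorem}

The algorithm uses only pairs $(a,e)$ with $\pr_a(e)=1$. Among these it distinguishes four disjoint priority classes, which do not depend on $\lambda$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Class & $a\in\aff(e)$? & $\pr_e^e(a)$ & $\pr_e^a(e)$ & Worth $w(a,e)$\\
\midrule
$G_0$ & yes & 1 & 1 & $1+\lambda$\\
$G_1$ & no  & 1 & n/a & $1$\\
$G_2$ & yes & 1 & 0 & $1$\\
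$G_3$ & yes & 0 & 1 & $\lambda$\\
\bottomrule
\end{tabular}
\end{center}
Let $G=G_0\cup G_1\cup G_2\cup G_3$. A pair that is approved by its applicant but lies outside $G$ has worth $0$. Since $\lambda\in[0,1]$, worth never increases down the table.

For each employer $e$, let
\[
N(e)=\{a:(a,e)\in G_0\},\qquad r(e)=\min\{q(e),|N(e)|\}.
\]
\sprm{} starts with $G_1$, but reserves room for $G_0$ by requiring the following condition.
\begin{quote}
(R)\quad For every employer $e$, at least $r(e)$ slots of $e$ are free, and at least $r(e)$ members of $N(e)$ have a free slot.
\end{quote}
It proceeds as follows, where ``maximal'' refers to inclusion.
\begin{enumerate}
\item Choose a matching $\mu_1\subseteq G_1$ that is maximal subject to (R).
\item For $i=0,2,3$ in this order, add to the current matching a set $\mu_i\subseteq G_i$ that is maximal subject to the capacities.
\item Return $\mu=\mu_0\cup\mu_1\cup\mu_2\cup\mu_3$.
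\end{enumerate}

No matching has more than $r(e)$ edges of $G_0$ at $e$. Our analysis compares $\mu$ with all the matchings that attain these bounds, whichever edges of $G_0$ they use.

\begin{definition}
A matching is \textbf{anchored} if it has $r(e)$ edges of $G_0$ at every employer $e$.
\end{definition}

\begin{lem}\label{lem:main}
Every output of \sprm{} has the following properties.
\begin{enumerate}
\item[(a)] The matching $\mu_0$ is anchored, and no anchored matching contains $\mu_1$ together with another edge of $G_1$.
\item[(b)] For each $i\in\{0,1,2,3\}$, no matching contains $\mu_0\cup\dots\cup\mu_i$ together with another edge of $G_i$.
\end{enumerate}
\end{lem}

The two parts answer the two ways in which an employer might profit from cheating. It might replace a partner by one of greater worth, which (b) forbids. Or it might release an affiliate who then joins another employer. This adds an edge of $G_1$ and removes none, so by (a) the employer must end up with fewer edges of $G_0$. That costs it at least $\lambda$, while the placement earns it at most $\lambda$. Appendix~\ref{app:lemma} proves the lemma, and Appendix~\ref{app:theorem} proves the theorem along these lines.

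\section{Conclusions \& Future Research}

For $\lambda\in[0,1]$, the stability of \sprm{} comes from the fact that its $G_1$ part is maximal among all anchored matchings, together with the ordinary maximality of its greedy passes. Our proof uses the range of $\lambda$ only through the inequalities $1+\lambda\geq1\geq\lambda\geq0$ among the worths. It uses the restriction on cheaters to ensure that only one match is broken. Weights above $1$ and larger coalitions of cheaters, both mentioned in~\cite{KDD}, are not treated here. It would be interesting to know whether a similar extremal property helps in those settings.

\appendix

\section{Main Algorithm Proofs (\S\ref{sec:theory})}\label{app:proofs}

\subsection{Anchored Matchings}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
(a) The sets $N(e)\subseteq\aff(e)$ are disjoint, so employers do not compete for applicants in the pass over $G_0$. By (R), each employer $e$ begins this pass with at least $r(e)$ free slots and at least $r(e)$ available members of $N(e)$. It therefore receives $r(e)$ edges, and $\mu_0$ is anchored.

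Now let $\nu$ be any anchored matching. Deleting its edges of $G_0$ frees, for every $e$, exactly $r(e)$ slots of $e$ and one slot at each of $r(e)$ members of $N(e)$. Hence $\nu\cap G_1$ satisfies (R). By the maximality of $\mu_1$, it cannot properly contain $\mu_1$.

(b) By (a), a matching that contains $\mu_0$ is anchored and has no further edge of $G_0$. This gives the case $i=0$ and, by (a) again, the case $i=1$. For $i=2,3$, the claim is the maximality of $\mu_i$.
\end{proof}

\subsection{\sprm{} Proof}\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda\in[0,1]$ and an output $\mu$, and suppose that a blocking tuple turns $\mu$ into $\mu'$.

An applicant approves of all its matches in $\mu$, so it cannot gain by breaking one and forming at most one. Thus no applicant cheats, and every new match is approved by its applicant. Two cheaters would include an applicant, so there is at most one cheater.

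A new match between non-cheaters must also have positive worth to its employer, so it lies in $G$. By Lemma~\ref{lem:main}(b) it cannot be added to $\mu$, so one of its endpoints is full in $\mu$ and has lost a match. Since $\mu'\neq\mu$, some employer $e$ must therefore cheat, say by breaking $(b,e)$. The only non-cheater that loses a match is $b$, and if $b$ was full, it now has just one free slot. Consequently $\mu'$ consists of $\mu\setminus\{(b,e)\}$ and at most two new matches: a match $x$ of $e$, and a match $y\in G$ of $b$ with another employer. Put $w(x)=0$ if $x$ is absent.

\smallskip
\noindent\emph{Case 1: $y$ is absent or $b\notin\aff(e)$.}
The gain of $e$ is $w(x)-w(b,e)$, so $w(x)>w(b,e)\geq0$. Hence $x\in G_i$ and $(b,e)\in G_j$ for some $i<j$. Then $\mu'$ contains $\mu_0\cup\dots\cup\mu_i$ together with $x$, contradicting Lemma~\ref{lem:main}(b).

\smallskip
\noindent\emph{Case 2: $y$ is present and $b\in\aff(e)$.}
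As $b$ is affiliated only with $e$, we have $y\in G_1$ and $(b,e)\notin G_1$. So $\mu'$ contains $\mu_1$ together with another edge of $G_1$. By Lemma~\ref{lem:main}(a), $\mu$ is anchored and $\mu'$ is not. This forces $(b,e)\in G_0$, with $x$ absent or outside $G_0$. The gain of $e$ is then at most
\[
w(x)-w(b,e)+\lambda\ \leq\ 1-(1+\lambda)+\lambda\ =\ 0,
\]
again a contradiction. Thus $\mu$ is stable.

\smallskip
\noindent\emph{Running time.}
The classes and the numbers $r(e)$ are computed in $O(nm)$ time. The empty matching satisfies (R), and deleting edges preserves both (R) and the capacity constraints. Each maximal set can therefore be found by scanning its class once and keeping every edge that the constraints allow. Maintain the number of free slots of each agent and, for each $e$, the number of members of $N(e)$ with a free slot. An applicant lies in at most one set $N(e)$, so testing or adding an edge involves at most three counters. The four scans take $O(nm)$ time in total.
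\end{proof}

\section{Relation to the Original Formulation (\S\ref{sec:model}, \S\ref{sec:theory})}\label{app:original}

The proof above does not use this appendix. We include it so that our statement can be checked against Theorem~1 of~\cite{KDD}.

\paragraph{Six-agent tuples.}
In Proposition~2 of~\cite{KDD}, an applicant $a$ and an employer $e$ form a new match, each may drop one partner, and each dropped partner may form one new match. Both $a$ and $e$ must prefer the result to $\mu$, and both parties to any other new match must strictly want that match. If $\mu$ is an output of the algorithm, then $a$ approves of all its partners, so it gains only if it drops nobody. The tuple is then blocking under Definition~\ref{def:block}, with $e$ as the only possible cheater. Theorem~\ref{thm:main} thus excludes these tuples too.

\paragraph{Reservations.}
Step~1 is the reserved maximal $b$-matching of~\cite{KDD}. The first half of (R) is their reduced quota $q(e)-r(e)$, and the second half is their reservation on $N(e)$. Applicants of capacity zero must be discarded so that the reservations are always feasible. The proof of their Lemma~7 likewise takes the members of $N(e)$ to have positive capacity.

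\paragraph{Priority classes.}
The main text of~\cite{KDD} does not explicitly remove the edges of $G_0$ from $G_2$ and $G_3$. This has no effect, since no such edge can be added after the pass over $G_0$.

Line~12 of their pseudocode, however, also puts the edges of $G_3$ into $G_2$. We regard this as a misprint and follow their main text and proofs, which keep these edges apart. The distinction is needed. Take a single employer $e$ with affiliates $a$ and $b$, all of capacity one, where $(a,e)\in G_2$ and $(b,e)\in G_3$. A merged pass could return $\{(b,e)\}$, which is unstable for every $\lambda<1$ because $e$ gains $1-\lambda$ by replacing $b$ with $a$.

\end{document}
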